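# A parallel incremental algorithm for learning conjunctive concepts under noise, with a nearly optimal trade-off between memory and examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning a conjunctive concept over nominal and linear attributes from a stream of noisy examples. Rajaraman and Sastry showed that a team of automata solves this problem asymptotically, up to concepts with null sets, if the teacher is unbiased and the distribution has full support. We remove these three qualifications and obtain a rate. Suppose the domain has $d$ features and the target has $k$ conditions. A team of $b$ automata, storing no examples, finds a conjunctive concept with excess error $\alpha$ from $\tilde O(\lceil d/b\rceil k/\alpha^2)$ examples, for unknown noise rates below 50%. We also prove unconditional lower bounds for learners with $S$ bits of memory. At high noise, they show that $\tilde\Theta\big((k/\alpha^2)\max\{1,d/S\}\big)$ examples are necessary and sufficient over a wide range of $S$.

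**Keywords:** Concept learning, classification noise, incremental learning, teams of automata, memory–sample trade-offs.

## 1. Introduction

In concept learning, a rule for classifying objects has to be inferred from examples labelled by a teacher. When the teacher is unreliable, many examples are needed, and it is attractive to use each one once and discard it. A learner that works this way is called incremental. This paper asks how many examples an incremental learner needs for a conjunctive concept.

Rajaraman and Sastry [1], extending [2], gave a parallel incremental algorithm for conjunctions over nominal and linear attributes. Their main theorem says that every local optimum of the team's payoff is either the target or a concept with a null set. It gives asymptotic convergence under unbiased noise below 50%, for distributions of full support. It gives no bound on the number of examples and does not exclude convergence to a null concept. Statistical query algorithms [4, 5] have polynomial bounds, but the bounds known to us are at least quadratic in the size of the target.

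We prove two results. Here $d$ is the number of features, $k$ is the size of the target and $\alpha$ is the permitted excess error. A tilde hides powers of $\log(d/\alpha\delta)$, where $\delta$ is the failure probability.

- A team of $b$ automata learns from $\tilde O(\lceil d/b\rceil k/\alpha^2)$ examples using $\tilde O(b+k)$ registers (Theorem 1). The distribution is arbitrary, and the teacher may have different unknown error rates on the two classes. With $b=d$, the number of examples is linear in $k$ and polylogarithmic in $d$.
- At high noise, every learner with $S$ bits of memory needs $\tilde\Omega(kd/(S\alpha^2))$ examples. If $k\le d^{1-\Omega(1)}$ and the noise rate is close enough to 50%, even polynomially many bits leave a requirement of $\tilde\Omega(k/\alpha^2)$ (Theorem 2). Running time is unrestricted in both bounds.

Section 2 formulates the problem. Section 3 describes and analyses the algorithm, and Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

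## 2. Concept learning with bounded memory

An instance is a tuple of attribute values. A nominal attribute has finitely many values, and a linear attribute is real-valued.

*Definition 1.* A *simple conjunctive concept* requires each nominal attribute to lie in a given subset and each linear attribute to lie in a given interval.

We treat both types of attribute through real-valued *features* $\xi_1,\dots,\xi_d$. Each value of a nominal attribute contributes its indicator. Each linear attribute $Y$ contributes $Y$ and $-Y$. Thus $d$ equals the number of automata used in [1].

A *cut* on feature $j$ is a set of instances of the form $\{\xi_j\ge v\}$ or $\{\xi_j>v\}$, with $v\in[-\infty,\infty]$. Simple conjunctive concepts are exactly the complements of unions of cuts. We write the target as
$$C=(T_1\cup\dots\cup T_d)^c,$$
where $T_j$ is a cut on feature $j$. The target has *size at most $k$* if at most $k$ of the $T_j$ are nonempty. One may always take $k=d$.

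### 2.1. The teacher and the objective

Instances are drawn independently from an unknown distribution $P$. The teacher labels an instance outside $C$ as $y=1$ with probability $\eta_0$, and an instance in $C$ as $y=0$ with probability $\eta_1$. Both rates are unknown and below $1/2$. Put $\gamma=1-\eta_0-\eta_1$.

Let $L(R)$ be the probability that a concept $R$ disagrees with the teacher. Then
$$L(R)-L(C)=(1-2\eta_1)P(C\setminus R)+(1-2\eta_0)P(R\setminus C)\le 2\gamma P(R\triangle C).\tag{2.1}$$
The objective is $L(R)\le L(C)+\alpha$. For an *unbiased* teacher, meaning $\eta_0=\eta_1$, this is equivalent to $P(R\triangle C)\le\varepsilon$ with $\alpha=\gamma\varepsilon$.

*Definition 2.* An *$S$-bit incremental learner* has a state in $\{0,1\}^S$. On each example it changes state by an arbitrary randomized rule depending on the time, the state and the example. Its output is a classifier determined by the final state.

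For the algorithm we count *registers*, each holding one attribute value or $O(\log(d/\alpha\delta))$ bits. For nominal attributes, registers and bits differ by a logarithmic factor.

## 3. A stochastic algorithm for simple conjunctive concepts

The algorithm starts with the whole instance space and removes cuts from it. Each automaton looks for a cut on its own feature that contains few positive instances. Random activation prevents the removed cuts from overlapping much, so that their statistical errors accumulate slowly.

Fix $\alpha,\delta\in(0,1)$ and integers $1\le k,b\le d$. Put
$$\Lambda=\Big\lceil\log_2\frac{48d}{\alpha\delta}\Big\rceil,\qquad \beta=\frac{\alpha^2}{c_2k\Lambda},\qquad W=\Big\lceil\frac{c_1\Lambda}{\beta}\Big\rceil,\qquad \rho(u)=\sqrt{\beta u}+\beta .$$
Here $c_2$ is a large absolute constant, and $c_1$ is an integer that is large in terms of $c_2$. A *window* consists of $W$ fresh examples, processed one at a time.

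### 3.1. The automata

#### 3.1.1. Measurements

To *measure* a set $F$, an automaton reads a window. It records the fraction $a$ of examples lying in $F$, and the fraction $a_1$ lying in $F$ with label 1. Their expectations are $P(F)$ and $\eta_0P(F)+\gamma P(F\cap C)$.

The measurement is *accurate* if both fractions are within $\rho(P(F))$ of their expectations. In that case
$$a\le\tfrac32(P(F)+\beta),\qquad P(F)\le2a+3\beta,\qquad \tfrac13\rho(a)\le\rho(P(F))\le3\rho(a).\tag{3.1}$$

The *score* of $F$ is $(a_1+6\rho(a))/a$, taken as $\infty$ if $a=0$. Given a noise estimate $\hat\eta\in[0,1/2]$, we say that $F$ *passes* if
$$a_1\le\hat\eta a+6\rho(a).$$

#### 3.1.2. Searches

A *search* on feature $j$ maintains an open interval $(u,v)$ for $c_1\Lambda$ steps. In each step the automaton reads a window. The first example with $u<\xi_j<v$ supplies a *pivot*, namely its value of $\xi_j$. After one measurement, one end of the interval is replaced by the pivot. If there is no pivot, the interval is unchanged.

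Searches are used in two ways.

**Calibration.** Start with $(-\infty,\infty)$. At each pivot $z$, compute the score of $\{\xi_j\ge z\}$ and set $u=z$.

**Trimming** a cut $E=\{\xi_j\ge v_0\}$ against a concept $R$. Measure $R\cap E$, and keep $E$ if it passes. Otherwise search from $(v_0,\infty)$. At a pivot $z$, set $v=z$ if $R\cap\{\xi_j\ge z\}$ passes, and set $u=z$ otherwise. At the end replace $E$ by $\{\xi_j\ge v\}$.

### 3.2. Algorithm for concept learning

Divide the features into $\lceil d/b\rceil$ batches of size at most $b$. The automata of a batch work simultaneously on the same windows. Let $\ell=\lceil\log_2b\rceil$.

To *validate* a concept, estimate its error on one window and retain it if the estimate is the smallest so far.

**Algorithm-1**

Validate the whole instance space. Then perform $3\Lambda$ independent trials as follows, and output the retained concept.

1. Calibrate all features, batch by batch. Let $\hat\eta$ be the minimum of $1/2$ and all the scores. Let $R$ be the whole space.
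2. For $p=1/2,1/4,\dots$, while $p\ge\alpha/(48k)$, perform *stage $p$*. In this stage, process the batches in turn. At the start of a batch, its automata are active and each cut $E_j$ is the whole space. In each round $i=0,\dots,\ell$:
   - Every active automaton trims $E_j$ against $R$.
   - It measures $F=R\cap E_j$ and retires if $a<p$.
   - Otherwise it tosses an independent coin and, with probability $2^{i-\ell}$, *commits* $F$ and retires.
   - The cuts of all automata that committed are removed from $R$.
3. Validate $R$ after each stage. Abandon the trial if it makes more than $2^{11}k\Lambda$ commitments.

Each automaton needs a constant number of registers. Apart from its own feature, it uses only $\hat\eta$, the label, and one common bit saying whether the instance lies in $R$. The estimate $\hat\eta$ is stored through the two counts that define it.

#### 3.2.1. Analysis of Algorithm-1

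Call an execution *regular* if all measurements are accurate, all validations have error at most $\rho(1)$, and every search ends with $P(u<\xi_j<v)\le\beta$.

*Lemma 1. An execution is regular with probability at least $1-\delta/2$.*

*Proof*

Each measured set is fixed before its window is read. By Bernstein's inequality, a measurement or validation fails with probability at most $4e^{-W\beta/2}\le4e^{-c_1\Lambda/2}$.

Consider a search step whose interval has mass greater than $\beta$. A pivot is found with probability at least $1/2$. Given that it is found, each open side of the pivot has more than $3/4$ of the mass with probability at most $1/4$. This also holds when there are atoms. So, whichever side is kept, the mass shrinks by a factor $3/4$ with probability at least $1/4$.

Only $O(\log(1/\beta))$ such steps are needed, so a search fails with probability $e^{-\Omega(c_1\Lambda)}$. A union bound over the $O(c_1d\Lambda^4)$ measurements, validations and searches completes the proof. ∎

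*Lemma 2. For an accurate measurement of $F$, the following hold.*

1. *The score is at least $\eta_0$.*
2. *If $P(F\cap C)=0$, then $F$ passes whenever $\hat\eta\ge\eta_0$. If also $P(F)\ge6\beta$, the score is at most $\eta_0+48\sqrt{\beta/P(F)}$.*
3. *If $F$ passes, then*
$$\gamma P(F\cap C)\le(\hat\eta-\eta_0)P(F)+20\rho(P(F)).\tag{3.2}$$

*Proof*

Accuracy and (3.1) give
$$|a_1-\eta_0a-\gamma P(F\cap C)|\le2\rho(P(F))\le6\rho(a).$$
This proves item 1 and the first claim of item 2. If $P(F)\ge6\beta$, then $a\ge P(F)/4\ge\beta$. In item 2 the score therefore exceeds $\eta_0$ by at most $12\rho(a)/a\le48\sqrt{\beta/P(F)}$.

If $F$ passes, then $a_1\le\hat\eta P(F)+19\rho(P(F))$. The accuracy of $a_1$ now gives (3.2). ∎

The next lemma controls overlap. It does not assume regularity.

*Lemma 3. Condition on the history at the start of a stage, and let $R$ be the current concept. Summing over all sets committed from then on in the trial,*
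$$\mathbb E\sum_FP(F\setminus C)\le4P(R\setminus C).$$

*Proof*

Fix an instance and a batch. Let $z_i$ be $2^{i-\ell}$ times the number of automata that toss a coin in round $i$ and whose cut contains the instance. Within a batch, cuts only shrink and retired automata do not return. Hence $z_0\le1$ and $z_{i+1}\le2z_i$.

Condition on the history just before the tosses of round $i$, and suppose the instance is still in $R$. The expected number of sets committed in this round that contain it is $z_i$. It survives the round with some probability $s_i\le e^{-z_i}$.

In round 0 we have $z_0\le2(1-s_0)$. For each $i$, the expected contribution of round $i+1$ is at most
$$2z_is_i\le2(1-s_i).$$
Here $1-s_i$ is the probability that the instance is removed in round $i$. An instance is removed at most once. Summing over rounds and batches, it lies in at most 4 committed sets in expectation. Integrate over $R\setminus C$. ∎

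**Theorem 1.** *For every distribution $P$, every target of size at most $k$, and all $\eta_0,\eta_1<1/2$, Algorithm-1 outputs a simple conjunctive concept $R$ with $L(R)\le L(C)+\alpha$, with probability at least $1-\delta$. It reads*
$$O\Big(\Big\lceil\frac db\Big\rceil\frac{k\Lambda^6}{\alpha^2}\Big)$$
*examples, each once. It uses $O(b+k\Lambda)$ registers and $O(b+k\Lambda)$ operations per example.*

*Proof*

There are $O(\Lambda)$ trials, $O(\Lambda)$ stages per trial, $O(\Lambda)$ rounds per batch and $O(\Lambda)$ windows per round. Also $W=O(k\Lambda^2/\alpha^2)$. The current and retained concepts have $O(k\Lambda)$ cuts. This gives the resource bounds.

In a regular execution, validation has error at most $\rho(1)\le\alpha/4$. By (2.1), it is enough that some validated concept satisfies
$$\gamma P(R\triangle C)\le\alpha/4.\tag{3.3}$$
Let $\nu=P(C^c)$. If $\gamma\nu\le\alpha/4$, the whole space satisfies (3.3). Assume therefore that $\gamma\nu>\alpha/4$.

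Let $p^*$ be the largest power of two not exceeding $\alpha/(24\gamma k)$. It is one of the stage values. For $p\ge p^*$,
$$\frac\beta p\le\frac{192\gamma^2}{c_2\Lambda},\qquad \frac{\beta k}\nu\le\frac{16\gamma^2}{c_2}.\tag{3.4}$$

*Part 1: some trial is favourable.*

Fix $j^*$ with $P(T_{j^*})\ge\nu/k$. If stage $p$ starts with $P(R\setminus C)\le6kp$, let $Y_p=p^{-1}\sum_FP(F\setminus C)$, summed over the commitments of that stage. Otherwise, or if the stage is not reached, let $Y_p=0$.

Call a trial *favourable* if all of the following hold.

- (i) If a calibration pivot of feature $j^*$ falls in $T_{j^*}$, the first such pivot $z$ has $P(\xi_{j^*}\ge z)\ge P(T_{j^*})/2$.
- (ii) Over the whole trial, $\sum_FP(F\setminus C)\le32\nu$.
- (iii) $\sum_pY_p\le192k\Lambda$.

Until a pivot falls in $T_{j^*}$, the search interval covers all of $T_{j^*}$. The first such pivot is therefore distributed as $\xi_{j^*}$ conditioned on $T_{j^*}$, and (i) fails with probability at most $1/2$.

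By Lemma 3, the sum in (ii) has expectation at most $4\nu$, and $\mathbb EY_p\le24k$. There are at most $\Lambda$ stages. Thus (ii) and (iii) each fail with probability at most $1/8$.

Each trial is favourable with probability at least $1/4$. By Lemma 1, with probability at least $1-\delta$ the execution is regular and has a favourable trial. Fix such a trial.

*Part 2: the noise estimate.*

By (3.4), $P(T_{j^*})\ge12\beta$. The final search interval has mass at most $\beta$, so some pivot falls in $T_{j^*}$. By (i) and Lemma 2,
$$0\le\hat\eta-\eta_0\le70\sqrt{\beta k/\nu}\le\gamma/2.\tag{3.5}$$

*Part 3: few negative instances remain.*

A cut contained in $T_j$ always passes. Hence the lower end $u$ of a trimming search satisfies $T_j\subseteq\{\xi_j>u\}$. Each trimming therefore drops from $E_j$ a part of $T_j$ of mass at most $\beta$.

Every automaton has retired by the end of round $\ell$. If it committed, then $R\cap E_j$ is now empty. Otherwise $P(R\cap E_j)\le2p+3\beta$ by (3.1). So after a completed stage $p\ge p^*$,
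$$P(R\cap T_j)\le2p+(\ell+4)\beta\le3p\quad\text{for all }j,\qquad P(R\setminus C)\le3kp.\tag{3.6}$$
Consequently every stage $p\ge p^*$ starts with $P(R\setminus C)\le6kp$. For the first stage this is trivial.

*Part 4: few positive instances are removed.*

A set $F$ committed at a stage $p\ge p^*$ has passed. By (3.1) and (3.4), $P(F)\ge p/2$ and $20\rho(P(F))\le\gamma P(F)/4$. Then (3.2) and (3.5) give
$$P(F\setminus C)\ge P(F)/4\ge p/8.$$
By (iii), the number $N$ of commitments through stage $p^*$ is at most $1536k\Lambda$. The trial is therefore not abandoned before that stage is complete. By (ii), these commitments satisfy $\sum_FP(F)\le128\nu$.

Sum (3.2) over them and use the Cauchy–Schwarz inequality. After stage $p^*$,
$$\gamma P(C\setminus R)\le70\sqrt{\beta k/\nu}\cdot128\nu+20\big(\sqrt{128\beta N}+\beta N\big)=O\big(\sqrt{\beta k\Lambda}\big)\le\alpha/8,$$
for $c_2$ large. By (3.6), $\gamma P(R\setminus C)\le3\gamma kp^*\le\alpha/8$. This proves (3.3). ∎

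*Remark 3.1.* The automata of [1] observe only the payoffs of two concepts on each example. For nominal attributes, that feedback suffices here with $b=1$. An indicator feature has only two nonempty cuts, so they can be measured directly without pivots. Every measured set $F$ is a conjunctive concept. The payoff of the null concept reveals the label, and the payoff of $F$ then reveals membership in $F$.

*Remark 3.2.* The proof applies to arbitrary real features. It therefore covers the disjunctive concepts with a marker attribute studied in [1], where attributes are bounded. For each marker value, make a copy of every feature. Let the copy equal the feature when the marker has that value, and a constant below the feature's range otherwise. The disjunctive concept is the complement of a union of cuts on these copies.

## 4. Lower bounds for incremental learners

In this section the teacher is unbiased. The learner may know the noise rate and the distribution, and may output any classifier. We say that it *succeeds* if, for every target of size at most $k$, its output is within distance $\varepsilon$ of the target with probability at least $2/3$.

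Put
$$w=\Big\lfloor\log_2\frac1{8\varepsilon}\Big\rfloor,\qquad\mu=2^{-w}\in[8\varepsilon,16\varepsilon),\qquad\lambda=\log_2\frac d{\gamma\varepsilon}.$$

**Theorem 2.** *There are absolute constants $c,c_3>0$ such that the following holds. Let $\varepsilon\le2^{-7}$, $w\le k\le d/3$, $S\ge1$ and $\gamma\le1/(c_3\lambda)$. In each case below, there are a nominal domain with at most $d$ features and a distribution on which every successful $S$-bit incremental learner reads at least the stated number of examples.*

*(a) For every $S$,*
$$m\ge\frac{c\,kd}{S\gamma^2\varepsilon^2w^2}.$$

*(b) If $J\ge0$ is an integer and $S\le k\min\{\lfloor d/(3k)\rfloor^{J+1},\,1/(\gamma\lambda)\}$, then*
$$m\ge\frac{c\,k}{\gamma^2\varepsilon^2(w+1)^{J+2}}.$$

The proof hides a short conjunction in each of many blocks of attributes. We first bound what a state can learn about one block from one segment of the stream. We then show that the blocks must share the $S$ bits.

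### 4.1. The family of targets

Let $B,G,q$ be positive integers with $Bw\le k$ and $3BGwq\le d$. There are $B$ blocks, each containing $G$ groups. A group is an array of attributes with $w$ rows and $q$ columns. Each attribute takes values in $\{-1,0,1\}$.

To draw an instance, choose a block uniformly, fill it with a uniform sign array $x$, and set all other attributes to 0.

Let $\Theta$ consist of all choices $\theta$ of a group $g$ and, for each row $i$, a column $c_i$ and a sign $\sigma_i$. Its size is $Q=G(2q)^w\ge16$. Define
$$f_\theta(x)=\prod_{i=1}^w\mathbf 1\{x_{g,i,c_i}=\sigma_i\}=\mu\sum_{A\subseteq[w]}\prod_{i\in A}\sigma_ix_{g,i,c_i}.\tag{4.1}$$

Choose $\theta_1,\dots,\theta_B$ independently and uniformly from $\Theta$. In each block the target forbids the value $-\sigma_i$ at each selected attribute. It has size $Bw$, and equals $f_{\theta_z}$ when block $z$ is chosen.

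The chosen block and the label are independent of the target. The label is 1 with probability $\pi=\eta_0+\gamma\mu\in[1/4,3/4]$. Given block $z$ and label $y$, the density of $x$ relative to the uniform law is
$$1+e_y\big(f_{\theta_z}(x)-\mu\big),\qquad e_1=\frac\gamma\pi,\quad e_0=-\frac\gamma{1-\pi}.\tag{4.2}$$
In particular, $|e_y|\le4\gamma$.

### 4.2. One block in one segment

Let $n=\lfloor1/(c_3\gamma^2\mu\lambda)\rfloor$, so that $n\ge c_3\lambda$. Fix labels $y_1,\dots,y_{n'}$ with $n'\le2n$, and let $X=(x_1,\dots,x_{n'})$ be uniform.

For each $\theta$, multiply the factors $1+e_{y_i}(f_\theta(x_i)-\mu)$ in order, stopping as soon as the product leaves $[3/4,5/4]$. Call the result $D_\theta(X)$. Then
$$D_\theta-1=\sum_i\kappa_{\theta,i}\big(f_\theta(x_i)-\mu\big),\qquad|\kappa_{\theta,i}|\le5\gamma,\tag{4.3}$$
where $\kappa_{\theta,i}$ depends only on $x_1,\dots,x_{i-1}$.

Thus $D_\theta$ is a density with values in $[1/2,3/2]$. It describes the process that follows (4.2) until stopping and draws uniformly afterwards.

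For an integer $J\ge0$, put
$$H=\sum_{i\le J}\binom wi,\qquad\zeta=\frac{n\gamma^2\mu^2q^{-J-1}+\gamma\mu H}{G}.$$
Divergence and mutual information are measured in nats.

*Lemma 4. Let $s$ be the output of any channel with input $X$ and finite range. Let $P_0$ and $P_\theta$ be its laws when $X$ is uniform and when $X$ has density $D_\theta$, respectively. Then*
$$\frac1Q\sum_\theta\mathrm{KL}(P_0\|P_\theta)\le100n\gamma^2\mu^2(H-1)+400\,\zeta\,I(X;s),$$
*where the mutual information is computed with $X$ uniform.*

*Proof*

All expectations are taken with $X$ uniform. Put
$$v_\theta(s)=\mathbb E[D_\theta-1\mid s]=\frac{P_\theta(s)}{P_0(s)}-1\in[-\tfrac12,\tfrac12],\qquad V(s)=\frac1Q\sum_\theta v_\theta(s)^2 .$$
Since $-\ln(1+v)\le-v+v^2$ on this range, it suffices to bound $\mathbb EV$.

Split $f_\theta-\mu=f_\theta^{\rm lo}+f_\theta^{\rm hi}$ according to whether $1\le|A|\le J$ or $|A|>J$ in (4.1). This splits (4.3) into martingale sums $M_\theta^{\rm lo}+M_\theta^{\rm hi}$, and
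$$\mathbb E(M_\theta^{\rm lo})^2\le50n\gamma^2\mu^2(H-1).\tag{4.4}$$

Let $\Theta_g$ be the set of $Q/G$ choices that use group $g$. For any real coefficients $a_\theta$, we claim that
$$\mathbb E\Big(\sum_{\theta\in\Theta_g}a_\theta f_\theta^{\rm hi}\Big)^2\le\frac{\mu^2Q}{Gq^{J+1}}\sum_{\theta\in\Theta_g}a_\theta^2,\qquad\sum_{\theta\in\Theta_g}|f_\theta^{\rm hi}(x)|\le\frac{2\mu HQ}G.\tag{4.5}$$

For the first bound, associate with each monomial the vector of its coefficients in the functions $f_\theta/\mu$, for $\theta\in\Theta_g$. Monomials on different sets of rows give orthogonal vectors, by averaging over the signs. Different monomials on the same rows give vectors with disjoint supports. A monomial of degree $i$ gives a vector of squared norm $Q/(Gq^i)$. Parseval's identity and Bessel's inequality give the bound.

For the second bound, $f_\theta(x)$ has average $\mu$ over $\Theta_g$ for every $x$, and $|\mu+f_\theta^{\rm lo}(x)|\le\mu H$.

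Now fix a value of $s$, and hence the vector $v$. Set $\tau=1/(200\zeta)$ and
$$Z(X)=\frac\tau Q\sum_\theta v_\theta M_\theta^{\rm hi}(X).$$
Under the unconditioned uniform law, given the earlier arrays, each increment of $Z$ is a sum of $G$ independent centred terms, one for each group. By (4.5), each term has absolute value at most $5\tau\gamma\mu H/G\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$ and the variance bound in (4.5), we obtain
$$\ln\mathbb Ee^Z\le\frac{50\tau^2n\gamma^2\mu^2}{Gq^{J+1}}\,V\le\frac{\tau V}4.$$

Let $K(s)$ be the divergence of the law of $X$ given $s$ from the uniform law. The variational inequality for divergence gives
$$\mathbb E[Z\mid s]\le K(s)+\tau V/4.$$
On the other hand, with $u_\theta=\mathbb E[M_\theta^{\rm lo}\mid s]$,
$$\mathbb E[Z\mid s]=\frac\tau Q\sum_\theta v_\theta(v_\theta-u_\theta)\ge\tau\Big(\frac34V-\frac1Q\sum_\theta u_\theta^2\Big).$$
Hence $V\le400\zeta K(s)+(2/Q)\sum_\theta u_\theta^2$. Average over $s$, and use $\mathbb EK=I(X;s)$, Jensen's inequality and (4.4). ∎

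### 4.3. Proof of Theorem 2

We show that a successful learner on the family of Section 4.1 needs
$$m\ge\frac{c'B}{\gamma^2\varepsilon^2}\Big[H-1+\frac S{BG}\big(q^{-J-1}+\gamma\lambda H\big)\Big]^{-1},\tag{4.6}$$
for an absolute constant $c'\in(0,1]$. The right side is at most $2^{2\lambda}$, so we may assume $m\le2^{2\lambda}$.

*Part 1: reduction to identification.*

Distinct functions $f_\theta$ differ on a set of measure at least $\mu$. Let $\hat\theta_z$ index a nearest such function to the learner's output on block $z$. Then $\hat\theta_z=\theta_z$ whenever the error on that block is below $\mu/2$.

If the total error is at most $\varepsilon\le\mu/8$, this holds on at least $3/4$ of the blocks. Therefore
$$\frac1B\sum_z\Pr[\hat\theta_z=\theta_z]\ge\frac12.\tag{4.7}$$

*Part 2: segments and truncation.*

Divide the stream into $T=\lceil m/(Bn)\rceil$ segments of $Bn$ examples, padding the last one if necessary. Let $s_t$ be the state after segment $t$, and let $X_{z,t}$ list the arrays from block $z$ in that segment. There are $BT\le2^{2\lambda+1}$ such lists. Each has more than $2n$ entries with probability at most $e^{-n/3}$.

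When no list is that long, replace the law of each $X_{z,t}$, given the target, block indices and labels, by the density $D_{\theta_z}$. To bound the effect, we use Freedman's inequality [11]. For a martingale starting at 0, with increments bounded by $r$ and total conditional variance at most $v$, it states that
$$\Pr\big[\max_i|M_i|\ge u\big]\le2\exp\Big(-\frac{u^2}{2(v+ru/3)}\Big).$$

Apply it to (4.3) with $r=5\gamma$, $v=50n\gamma^2\mu$ and $u=1/4$. Stopping has probability $e^{-\Omega(c_3\lambda)}$ under the uniform law, and at most $3/2$ times that under $D_\theta$. The original and modified laws can be coupled to agree until stopping.

For $c_3$ large, all these exceptional events have total probability at most $1/8$. We can therefore fix the block indices and labels so that every list has at most $2n$ entries and, under the modified law, the left side of (4.7) is at least $3/8$. We work with this law from now on. The $\theta_z$ remain independent and uniform, and the lists are independent given them.

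If $T=1$, the bound $D_\theta\le3/2$ would give $\Pr[\hat\theta_z=\theta_z]\le3/(2Q)<3/8$. Hence $T\ge2$, and $T\le2m/(Bn)$.

*Part 3: the blocks share the memory.*

Write $\theta_{-z}$ for the choices in the blocks other than $z$. Given $\theta_{-z}$ and $s_{t-1}$, the learner and the other blocks define a channel from $X_{z,t}$ to $s_t$. Let $K_{z,t}$ be its mutual information for a uniform input.

The actual input, given the whole target and $s_{t-1}$, has density at least $1/2$. Mutual information is nonnegative and concave in the input law. The actual mutual information is therefore at least $K_{z,t}/2$.

The inputs from different blocks are conditionally independent, so their mutual informations with $s_t$ sum to at most its entropy. Thus, for every target and every $s_{t-1}$,
$$\sum_zK_{z,t}\le2S.\tag{4.8}$$

*Part 4: comparison with an uninformative block.*

Fix $z$ and consider the following laws of $(\theta_{-z},s_1,\dots,s_T)$.

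- Under $\mathbb P_\theta$, block $z$ has $\theta_z=\theta$.
- Under $\mathbb P_0$, all arrays of block $z$ are uniform.
- The law $\mathbb P=Q^{-1}\sum_\theta\mathbb P_\theta$ is the actual one.

Stop this sequence at the first time that the likelihood ratio $d\mathbb P/d\mathbb P_0$ of the observed prefix falls below $1/2$. If this never happens, stop at time $T$. Let $A_z$ be the event that it does happen.

On every prefix from which the sequence continues, $\mathbb P_0\le2\mathbb P$. For the stopped laws, the chain rule and Lemma 4 therefore give
$$\Psi_z:=\frac1Q\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le100Tn\gamma^2\mu^2(H-1)+800\zeta\sum_t\mathbb E_{\mathbb P}K_{z,t}.$$
By (4.8), the average $\Psi$ of the $\Psi_z$ satisfies
$$\Psi\le100Tn\gamma^2\mu^2(H-1)+1600\,\zeta TS/B.\tag{4.9}$$

Let $\Delta_z$ be the total variation distance between the stopped laws $\mathbb P_0$ and $\mathbb P_\theta$, averaged over $\theta$. By the inequalities of Pinsker and Jensen, the average of the $\Delta_z$ is at most $\sqrt{\Psi/2}$.

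Since $\mathbb P_0(A_z)\ge2\mathbb P(A_z)$, we have $\mathbb P(A_z)\le\Delta_z$. Outside $A_z$, the stopped sequence determines $\hat\theta_z$. Under $\mathbb P_0$, the events $\{\hat\theta_z=\theta\}\setminus A_z$ have total probability at most 1. Consequently
$$\Pr[\hat\theta_z=\theta_z]\le\frac1Q+2\Delta_z.$$

Averaging over $z$ gives $3/8\le1/8+2\sqrt{\Psi/2}$, so $\Psi\ge1/32$. Substitute $T\le2m/(Bn)$, $1/n=O(\gamma^2\mu\lambda)$ and $\mu<16\varepsilon$ in (4.9). This proves (4.6).

*Part 5: choice of parameters.*

Take $B=\lfloor k/w\rfloor\ge k/(2w)$.

For (a), take $q=1$, $J=0$ and $G=\lfloor d/(3Bw)\rfloor$. Then $H=1$ and $BG\ge d/(6w)$, and the bracket in (4.6) is at most $2S/(BG)$.

For (b), take $G=1$ and $q=\lfloor d/(3k)\rfloor$. The hypothesis on $S$ bounds the bracket by
$$H+2w(1+H)\le5wH\le5w(w+1)^J.$$
Both claims follow. ∎

**Corollary.** *Assume the hypotheses of Theorem 2. Put $\alpha=\gamma\varepsilon$ and $\delta=1/3$, and let $S$ exceed a sufficiently large constant times $k\Lambda^2$. Over nominal domains with at most $d$ features, the worst-case number of examples required by an $S$-bit incremental learner is*
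$$\tilde\Theta\Big(\frac k{\gamma^2\varepsilon^2}\max\Big\{1,\frac dS\Big\}\Big)$$
*in each of the following ranges:*

1. *$S\le d$;*
2. *$k\le d^{1-a}$ and $S\le\min\{d^A,\,k/(\gamma\lambda)\}$, for any fixed $a,A>0$ and large $d$.*

*Proof*

Apply Theorem 1 with $b=\min\{d,\Theta(S/\Lambda)\}$ for the upper bound. For the lower bound, use Theorem 2(a) when $S\le d$. When $S>d$ in the second range, use Theorem 2(b) with a constant $J$. ∎

## 5. Discussion

The closest work in purpose is that of Rajaraman and Sastry [1]. Theorem 1 retains their attribute types, their conjunctive output and their parallel, incremental mode of operation. It removes their full-support assumption, the unbiasedness of the teacher and the exception for null concepts. Our algorithm is a different one, and we prove no rate for theirs. Our automata also observe their own features, although Remark 3.1 dispenses with this for nominal attributes.

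Angluin and Laird [3] gave a polynomial algorithm for noisy Boolean conjunctions. Estimating the noise rate as a minimum over candidate conditions is their idea. Kearns [4] treated conjunctions and rectangles by statistical queries, and handled few relevant attributes using the covering method of Haussler [6]. Aslam and Decatur [5] sharpened the simulation of such queries. Estimating the effect of each condition to accuracy about $\alpha/k$ costs about $k^2/\alpha^2$ examples. We save a factor $k$ because the error in (3.2) scales with the square root of the mass removed, and Lemma 3 bounds the total of those masses.

Activation with doubling probabilities comes from parallel and local algorithms for set cover. See Berger, Rompel and Shor [9] and Grunau *et al.* [10]. Lemma 3 adapts their type of overlap argument to cuts that shrink in response to noisy tests.

Diakonikolas *et al.* [7] learn noisy halfspaces of margin $\Gamma$ from $\tilde O(1/(\Gamma^2\alpha^2))$ examples. For Boolean conjunctions this gives $\tilde O(kd/\alpha^2)$ examples and a halfspace as output. They also show that quadratic dependence on the accuracy is needed by efficient statistical query algorithms for margin halfspaces. Theorem 2(b) establishes such a dependence for conjunctions, against every learner with the stated memory.

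Without a memory bound, empirical risk minimization needs only $\tilde O(k/(\gamma^2\varepsilon))$ examples [8]. The Corollary thus shows that incremental learning costs a factor of about $1/\varepsilon$ or more in its ranges. Some restriction relating $S$ to $1/\gamma$ is necessary in Theorem 2(b), since a large enough memory can store the whole sample.

Our lower bound builds on the methods of Shamir [12], Steinhardt and Duchi [13], Braverman *et al.* [14], and Dagan and Shamir [15], which concern hidden biases, sparse regression and correlations. Segmenting the stream and truncating likelihood ratios are techniques from that literature. Bounding information through exponential moments also appears in [16]. The ingredients specific to our problem are the family of targets and the split by degree in Lemma 4. The low-degree part carries little signal whatever the memory, while the high-degree part is spread too thinly for $S$ bits to capture.

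## 6. Conclusion

We gave a parallel incremental algorithm that learns conjunctive concepts over nominal and linear attributes under unknown, possibly biased, classification noise. With one automaton per feature, its number of examples is nearly linear in the size of the target. Its trade-off between memory and examples is optimal up to logarithmic factors in the ranges of the Corollary.

The upper bound holds for all noise rates below 50%, but the lower bound is proved only when $1-2\eta_0$ is at most inverse logarithmic. We have not optimized the logarithmic factors. Noise whose rate varies within a class is not covered. For Boolean attributes and arbitrary noise, the best published running time known to us is $2^{\tilde O(d^{1/3})}$ [17, 18].
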